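# Parking Wheel-Driven Mechanical Systems with Symmetries by Smooth Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many wheels are needed to regulate the pose of a mechanical system by time-invariant static feedback. We consider controllable systems on a connected non-abelian Lie group with Lie algebra $\mathfrak g$, driven by $m$ wheels through a constant connection at zero momentum. The feedback may use the wheel angles, whose final values are free. We prove that a smooth locally asymptotically stabilizing feedback exists if and only if $m>\dim\mathfrak g/[\mathfrak g,\mathfrak g]$, and that one wheel angle is enough. The same condition characterizes local exponential convergence, with Hölder dependence on the initial error, under continuous wheel-velocity feedback. A $C^1$ feedback that vanishes at the target can achieve this rate only if the connection is onto $\mathfrak g$. A reaching law realizes the smooth controller with torques. In particular, a unicycle mobile robot can be parked, with Lyapunov stability, by a smooth static feedback from every pose whose heading error is not $\pi$. A spacecraft with two reaction wheels and zero momentum can be stabilized locally in the same way.

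## 1 Introduction

The configuration of many robots splits into a pose, which belongs to a Lie group $G$, and a shape, which is actuated directly. A connection converts shape velocities into body velocities [1]. Espindola and Tang [4] use this structure to design sliding mode controllers in two stages. A kinematic controller $\xi_u:G\to\mathfrak g$ stabilizes the pose, and a reaching law on the shape space enforces it. Their objective concerns the pose only. Both of their examples, a spacecraft with three reaction wheels and a unicycle mobile robot, have a torus of wheel angles as shape space and a constant connection.

For unconstrained systems, [4] requires the connection to be onto $\mathfrak g$, so at least $\dim G$ wheels are needed. For constrained systems, it assumes a kinematic controller with values in the constraint subspace. If that subspace is proper, Brockett's theorem [2] shows that such a controller cannot be continuous, and the unicycle controller of [4] is indeed discontinuous at the target. The spacecraft with two wheels meets the same obstruction [9].

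The usual continuous remedy is time-varying feedback [3,16]. It can give exponential convergence if Lipschitz continuity is abandoned [13], and it has been used to stabilize part of the state of a rolling disk [6]. The smooth time-invariant laws of [19] regulate the state from outside an exceptional set whose closure contains the target.

However, the bundle formulation leaves another possibility. Since the final wheel angles do not matter, the target is a torus rather than a point. The extensions of Brockett's theorem to sets in [7,11,12] give no obstruction when the Euler characteristic is zero. The homotopy condition of [10] does apply to such sets, but it is a necessary condition and does not produce a feedback.

One may therefore try to use a wheel angle in place of time. The difficulty is that a wheel of a two-wheeled robot cannot turn unless the robot moves. This clock runs backward when the robot reverses, and it stops as the robot parks. We show that it is nevertheless sufficient. To our knowledge, this is new even for the unicycle.

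For controllable wheel-driven systems on connected non-abelian groups at zero momentum, the contributions are the following.

1. **The exact number of wheels.** A smooth static kinematic controller exists near the target if and only if $m>\dim\mathfrak g/[\mathfrak g,\mathfrak g]$. It needs the pose and a single wheel angle. When the inequality fails, there is not even a continuous controller (Theorems 5 and 6).
2. **The exact role of the rank assumption.** Under the same inequality, a continuous kinematic controller gives local exponential convergence and finite wheel travel. A $C^1$ controller with such a rate exists if and only if the connection is onto $\mathfrak g$ (Theorems 5 and 6).
3. **Smooth static torque laws.** The reaching law of [4] turns the smooth kinematic controller into an asymptotically stabilizing torque feedback. For the unicycle, its domain of attraction contains all states with heading error different from $\pi$ (Corollaries 7 and 8).

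We treat regulation, not tracking. Our construction combines the loops of convex integration [5], implicitly defined Lyapunov functions [8] and weighted dilations [13]. Its main new element is a Lyapunov function whose frequency in the wheel angle doubles each time its value halves.

Section 2 describes the model and a normal form. Section 3 formulates the problem and constructs the Lyapunov function. Section 4 proves the existence results and the lower bounds, and Section 5 applies them. Section 6 concludes. Two technical lemmas are proved in the Appendix.

### 1.1 Notation

The identity of $G$ is $e$, and $|g|=|\log g|$ near $e$, for a fixed Euclidean norm on $\mathfrak g$. Wheel angles are measured in turns, so $\mathbb T=\mathbb R/\mathbb Z$. Smooth means $C^\infty$. The Wronskian of a curve $b$ in $\mathbb R^d$ is $\det(b,b',\dots,b^{(d-1)})$. The letters $C,c$ denote positive constants that may change from line to line. We put
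$$m_0=\dim\mathfrak g/[\mathfrak g,\mathfrak g].$$

## 2 Wheel-driven systems on principal fiber bundles

### 2.1 Motion equations

We use the reduced equations of [4] under the following assumptions.

**Assumption 2.1 (Wheel-driven system).** The configuration is $(g,r)\in G\times\mathbb T^m$. The local connection is a constant linear map $\mathbb A:\mathbb R^m\to\mathfrak g$. The momentum is absent or identically zero, and the shape is fully actuated.

After the known terms of the shape dynamics are cancelled by the control force, the equations are
$$\dot g=g\xi,\qquad \xi=-\mathbb A\dot r, \tag{1}$$
$$\ddot r=f_u. \tag{2}$$

**Assumption 2.2 (Controllability).** The group $G$ is connected and non-abelian, and $\operatorname{im}\mathbb A$ generates the Lie algebra $\mathfrak g$.

Then $\operatorname{im}\mathbb A$ projects onto $\mathfrak g/[\mathfrak g,\mathfrak g]$, so $m\ge m_0$. Abelian groups are excluded because controllability already makes $\mathbb A$ onto for them.

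For a function $W(g,r)$, define $\operatorname{grad}_hW\in\mathbb R^m$ by the identity $\dot W=\operatorname{grad}_hW\cdot\dot r$ along (1).

### 2.2 Chained form

With $y=(y_1,\dots,y_n)$, the chained system [14] in the variables $(z,y_0,y)$ is
$$\dot z=u_1,\qquad \dot y_i=y_{i+1}u_1\quad(0\le i<n),\qquad \dot y_n=u_2. \tag{3}$$
Its control vector fields are denoted by $X_1,X_2$. The next lemma is a version of the canonical form for time-varying linear systems [17].

**Lemma 1 (Linear change of variables).** *Let $\hat b=(b_0,b)$ be a smooth curve in $\mathbb R\times\mathbb R^n$, defined on an interval, such that the Wronskians of $\hat b$ and $b$ never vanish. There is a smooth curve $k$ in $\mathbb R^n$ such that*
$$y_0=x_0+k(z)\cdot x,\qquad y_i=k^{(i)}(z)\cdot x\quad(1\le i\le n)$$
*transforms $\dot z=u_1$, $(\dot x_0,\dot x)=\hat b(z)u$ into (3). The map $x\mapsto y$ is invertible for each $z$, and*
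$$u_2=(k^{(n+1)}\cdot x)\,u_1+(k^{(n)}\cdot b)\,u,\qquad k^{(n)}\cdot b\ne0 .$$

**Proof.** Put $\hat k=(1,k)$. The equations $\hat k\cdot\hat b^{(j)}=0$, $0\le j<n$, determine $k$ because the Wronskian of $b$ is nonzero. The other Wronskian gives $\hat k\cdot\hat b^{(n)}\ne0$. By differentiation,
$$\hat k^{(i)}\cdot\hat b^{(j)}=0\quad(i+j<n),\qquad \hat k^{(i)}\cdot\hat b^{(n-i)}=(-1)^i\,\hat k\cdot\hat b^{(n)}.$$
Hence $\hat k,\dots,\hat k^{(n)}$ are independent, and so are $k',\dots,k^{(n)}$. Differentiating $y_i=\hat k^{(i)}\cdot(x_0,x)$ gives (3). ∎

System (1) need not be equivalent to a chained system. It does agree with one to first order in the directions transverse to a suitable curve.

**Lemma 2 (Normal form).** *Under Assumptions 2.1–2.2, suppose that $m>m_0$ and that $\mathbb A$ is not onto. Then $n=\dim G-1\ge2$. There are an index $j$, coordinates $(z,y)$ centered at $e$, and smooth maps $\varphi(g)\in\mathbb R$ and $a_1(g),a_2(g)\in\mathbb R^m$ defined near $e$, with the following property. For $y_0=r_j+\varphi(g)\in\mathbb T$ and $\dot r=a_1u_1+a_2u_2$, system (1) gives*
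$$\dot z=u_1,\qquad \dot y_i=y_{i+1}u_1+R_i\quad(0\le i<n),\qquad \dot y_n=u_2+R_n, \tag{4}$$
*where $|R_i|\le C(|y|^2|u_1|+|y||u_2|)$ for $0\le i\le n$.*

The proof is in Appendix A.

## 3 Controller design

### 3.1 Problem formulation

By left invariance, we take $e$ as the desired pose. The target set is $S=\{e\}\times\mathbb T^m$.

**Definition 3.1 (Kinematic controller).** A kinematic controller is a continuous map $v(g,r)\in\mathbb R^m$, defined near $S$ and zero on $S$, that makes $S$ asymptotically stable for (1) with $\dot r=v(g,r)$. It is *exponential* if there are $C,c,\alpha>0$ such that all solutions starting near $S$ satisfy
$$|g(t)|\le C|g(0)|^\alpha e^{-ct}. \tag{5}$$

Unlike the kinematic controllers of [4], the map $v$ may depend on the shape. We do not require oddness under inversion or a Morse Lyapunov function.

**Problem P1.** Decide when a smooth kinematic controller exists.

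**Problem P2.** Decide when an exponential kinematic controller exists, and when it can be $C^1$.

We first treat the chained system (3) with $y_0\in\mathbb T$ and $n\ge2$. Its target is the circle $\Gamma=\{z=0,\ y=0\}$.

### 3.2 A virtual vehicle

We will view (3), at every scale, as a vehicle
$$\dot\Theta=\omega,\qquad \dot s=\nu,\qquad \dot P=\beta(\Theta)\nu \tag{6}$$
with heading $\Theta\in\mathbb R$, odometer $s$ and position $P\in\mathbb R^n$. The heading will oscillate as a function of the odometer so that $|P|$ decreases on average. The next lemma provides the oscillation and lets us double its frequency without losing this property.

**Lemma 3 (Steering loops).** *For $n\ge2$ there are a smooth curve $\beta:\mathbb R\to\mathbb R^n$, a smooth function $\gamma:\mathbb S^{n-1}\times\mathbb T\times\mathbb R\to\mathbb R$ and a constant $c_0>0$ such that:*

*(i) the Wronskians of $\beta$ and $(1,\beta)$ never vanish;*

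*(ii) $\gamma(p,\vartheta,\mu)$ is independent of $\mu$ for $\mu\le0$, and $\gamma(p,\vartheta,\mu+1)=\gamma(p,2\vartheta,\mu)$ for $\mu\ge0$;*

*(iii) the mean $\bar f(p,\mu)$ over $\vartheta$ of $f=2p\cdot\beta(\gamma)$ satisfies $\bar f\le-c_0$.*

The proof is in Appendix B.

Let $h(p,\vartheta,\mu)$ be the solution of
$$\partial_\vartheta h=\bar f-f \tag{7}$$
with zero mean in $\vartheta$. By (ii), $h(p,\vartheta,\mu+1)=\frac12h(p,2\vartheta,\mu)$ for $\mu\ge0$.

Fix a smooth cutoff $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. For $\lambda>0$, $\mu=-\log_2\lambda$ and $p=P/|P|$, put
$$\tilde\gamma(P,\vartheta,\lambda)=\chi(|P|)\,\gamma(p,\vartheta,\mu),\qquad \tilde h(P,\vartheta,\lambda)=\lambda^{-1}\chi(|P|)\,h(p,\vartheta,\mu).$$
Each $\psi\in\{\tilde\gamma,\tilde h\}$ satisfies
$$\psi(P,\vartheta,\lambda/2)=\psi(P,2\vartheta,\lambda)\qquad(0<\lambda\le1). \tag{8}$$
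For $\lambda\ge1$, the functions $\tilde\gamma$ and $\lambda\tilde h$ do not depend on $\lambda$. Hence there is a constant $K$ such that
$$|\psi|,\ |\partial_P\psi|,\ |\lambda\partial_\lambda\psi|\le K\quad(\lambda>0),\qquad |\lambda\partial_\vartheta\psi|\le K\quad(0<\lambda\le2). \tag{9}$$

### 3.3 A Lyapunov function for the circle

**Theorem 4 (Chained systems).** *Let $n\ge2$. There are $\alpha\in(0,\frac1{2n})$ and a continuous proper function $V:\mathbb R\times\mathbb T\times\mathbb R^n\to[0,\infty)$, with zero set $\Gamma$, such that:*

*(a) off $\Gamma$, the function $V$ is smooth and $(X_1V,X_2V)\ne0$;*

*(b) on $\{V\le1\}$,*
$$cV\le |z|^{1/\alpha}+\sum_{i=1}^n|y_i|^{1/(1-i\alpha)}\le CV;$$

*(c) on $\{0<V\le1\}$, the derivatives $\partial V/\partial y_i$, $0\le i\le n$, are bounded, and*
$$\phi_1=V^{\alpha-1}X_1V,\qquad \phi_2=V^{-n\alpha}X_2V$$
*satisfy $c\le\phi_1^2+\phi_2^2\le C$;*

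*(d) $W=Ve^{-1/V}$, extended by zero on $\Gamma$, is smooth.*

**Proof.** The construction uses an integer $N\ge2K$ and numbers $\varepsilon>0$ and $\alpha\in(0,\frac1{2n})$. We choose $N$ and $\varepsilon$ first, and $\alpha$ last.

*Step 1: coordinates at scale $\lambda$.* Let $a:(0,\infty)\to[0,\alpha]$ be smooth, equal to $\alpha$ on $(0,1]$ and to $0$ on $[2,\infty)$. Define $\ell(\lambda)$ by $\lambda\ell'=a\ell$ and $\ell(1)=1$. Thus $\ell=\lambda^\alpha$ for $\lambda\le1$, and $\ell$ is constant for $\lambda\ge2$. The ratio $\varrho=\ell/\lambda^\alpha$ lies in $(0,1]$, and $\varrho\ge\frac12$ for $\lambda\le2$.

Lift $y_0$ to $\mathbb R$. For fixed $\lambda$, the rescaling
$$\Theta=z/\ell,\qquad Y_i=\ell^{\,i}y_i/\lambda\quad(0\le i\le n)$$
preserves the distribution of the chained form. Write $Y=(Y_1,\dots,Y_n)$. Lemma 1, applied to (6), gives coordinates
$$P=L(\Theta)Y,\qquad s=Y_0-k(\Theta)\cdot P,$$
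with $L(\Theta)$ invertible. In the coordinates $(\Theta,s,P)$, the span of $X_1,X_2$ is the span of
$$E=\partial_\Theta,\qquad F=\partial_s+\beta(\Theta)\cdot\partial_P .$$

Since $N$ is an integer, the phase
$$\vartheta=N\lambda s=N\big(y_0-\lambda\,k(\Theta)\cdot P\big)\in\mathbb T$$
does not depend on the lift of $y_0$. For $q=(z,y_0,y)$, define
$$H(\lambda,q)=|P|^2+\frac{\tilde h}{N}+\Delta^2,\qquad \Delta=\varepsilon\varrho\,(\Theta-\tilde\gamma), \tag{10}$$
where $\tilde h$ and $\tilde\gamma$ are evaluated at $(P,\vartheta,\lambda)$.

On the level set $H=1$ we have $\frac12\le|P|^2+\Delta^2\le\frac32$. In particular,
$$|P|,|\Delta|\le2,\qquad\text{and}\qquad |\Theta|\le K+4/\varepsilon\ \text{ if }\lambda\le2. \tag{11}$$

*Step 2: the level sets are transverse to the distribution.* Fix $\lambda$ and a point with $H=1$. The field $E$ annihilates $P$ and $\vartheta$, so $EH=2\varepsilon\varrho\Delta$.

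Suppose $EH=0$. Then $|P|^2=1+O(1/N)$ and $|P|^2\ge\frac12$. Hence $\chi=1$ nearby and $\Theta=\gamma$. Using $F\vartheta=N\lambda$, (7) and the boundedness of $\gamma$, we obtain
$$FH=|P|f+(\bar f-f)+\frac1N\,\beta(\gamma)\cdot\partial_P\tilde h\le-c_0+O(1/N).$$
The error bound is independent of $\lambda,\varepsilon,\alpha$. For large $N$, therefore,
$$(EH,FH)\ne0\quad\text{on }\{H=1\}. \tag{12}$$
Fix such an $N$, and $\varepsilon>0$, so that also
$$3K/N+12K\varepsilon\le\tfrac1{16}. \tag{13}$$

*Step 3: the level sets are nested.* Let $D=\lambda\,\partial/\partial\lambda$ at fixed $q$. Then $D\Theta=-a\Theta$ and $DY_i=-(1-ia)Y_i$. It follows that
$$DP=-P+a\,Q(\Theta)P,\qquad D\vartheta=aN\lambda\,w(\Theta)\cdot P,$$
$$D\Delta=-\alpha\Delta-\varepsilon\varrho\,(a\tilde\gamma+D\tilde\gamma),$$
for a smooth matrix $Q$ and a smooth vector $w$ that depend only on $\beta$. Every term containing $a$ vanishes for $\lambda\ge2$.

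By (9) and (11), on $\{H=1\}$ we have
$$|aQ(\Theta)|\le C\alpha,\qquad |D\tilde\gamma|,\ |D\tilde h|\le3K+C\alpha .$$
In this step $C$ may depend on $N$ and $\varepsilon$, but not on $\alpha$.

If $|P|<\frac14$, then $\tilde\gamma$ and $\tilde h$ vanish nearby. So $|P|^2+\Delta^2=1$ and
$$DH\le-(2-C\alpha)|P|^2-2\alpha\Delta^2 .$$
If $|P|\ge\frac14$, then (13) gives
$$DH\le-2|P|^2+3K/N+12K\varepsilon+C\alpha\le-\tfrac1{16}+C\alpha .$$
We fix $\alpha$ so small that $DH<0$ in both cases.

*Step 4: definition of $V$.* Let $q\notin\Gamma$. As $\lambda\to\infty$, the heading $\Theta$ is eventually constant, while $P$ and $\varrho$ tend to zero. Thus $H\to0$.

As $\lambda\to0$, we have $|\Delta|\to\infty$ if $z\ne0$, and $|P|=|L(0)Y|\to\infty$ if $z=0$. Thus $H\to\infty$.

By Step 3, the equation $H(\lambda,q)=1$ has exactly one root, which we call $V(q)$. The implicit function theorem shows that $V$ is smooth off $\Gamma$, with $dV=-d_qH/\partial_\lambda H$. Now (12) gives (a). Put $V=0$ on $\Gamma$.

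If $\lambda=V(q)\in(0,1]$, then $(\Theta,Y)$ is bounded, by (11). It is also bounded away from zero, because $H=|P|^2+\varepsilon^2\Theta^2<1$ for small $(\Theta,Y)$. This proves (b).

Near $\Gamma$ we have $H(1,q)<1$, hence $V<1$, so (b) gives continuity at $\Gamma$. If $\lambda=V(q)$ is bounded above, then $\varrho$ is bounded away from zero. Hence $\Theta$, $Y$, $z$ and $y$ are bounded, and $V$ is proper.

*Step 5: self-similarity.* With $y_0$ lifted to $\mathbb R$, let $\delta$ multiply $z$ by $2^{-\alpha}$ and $y_i$ by $2^{-(1-i\alpha)}$, for $0\le i\le n$. For $\lambda\le1$, replacing $(\lambda,q)$ by $(\lambda/2,\delta q)$ preserves $(\Theta,s,P)$ and halves $N\lambda s$. By (8),
$$H(\lambda/2,\delta q)=H(\lambda,q).$$
Consequently, $\delta$ maps $\{V\le1\}$ onto $\{V\le\frac12\}$, and $V\circ\delta=V/2$ on $\{V\le1\}$.

The functions $\phi_1$, $\phi_2$ and $V^{-i\alpha}\partial V/\partial y_i$ are therefore invariant under $\delta$ on $\{0<V\le1\}$. The shell $\{\frac12\le V\le1\}$ is compact modulo the period of $y_0$. Together with (a), this proves (c).

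The same scaling shows that each partial derivative of $V$, of any order, is bounded by a constant times a power of $1/V$ near $\Gamma$. Each derivative of $W$ is thus $O(V^M)$ for every $M$. By (b), $V\le C|(z,y)|$ near $\Gamma$, and (d) follows. ∎

## 4 Control of wheel-driven systems

### 4.1 Regulation using one wheel angle

**Theorem 5 (Existence).** *Under Assumptions 2.1–2.2, let $m>m_0$. There is an index $j$ such that the following hold on a neighborhood of $S$.*

*(i) There is an exponential kinematic controller $v(g,r_j)$, smooth off $S$. For some $C,c,\alpha>0$, its solutions satisfy*
$$|g(t)|+|\dot r(t)|\le C|g(0)|^\alpha e^{-ct}.$$
*In particular, the total wheel travel is $O(|g(0)|^\alpha)$.*

*(ii) There is a smooth function $W(g,r_j)\ge0$ such that $W$ and $\operatorname{grad}_hW$ each vanish exactly on $S$. Hence $v=-\operatorname{grad}_hW$ is a smooth kinematic controller.*

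**Proof.** Suppose first that $\mathbb A$ is onto, with right inverse $\mathbb A^\dagger$. The smooth controller $v=\mathbb A^\dagger\log g$ gives $\log g(t)=e^{-t}\log g(0)$, and $W=|g|^2$ satisfies (ii).

Otherwise, take the coordinates of Lemma 2 and the function $V$ of Theorem 4. Set $v=a_1u_1+a_2u_2$, where
$$u_1=-V^\alpha\phi_1,\qquad u_2=-V^{1-n\alpha}\phi_2 . \tag{14}$$
Since $\alpha<1-n\alpha$, we have $|v|\le CV^\alpha$. So $v$ extends continuously by zero to $S$.

By Theorem 4(b), $|y|\le CV^{1-n\alpha}$. The remainders in (4) are therefore $O(V^{2-2n\alpha})$. Theorem 4(c) then gives
$$\dot V=-V(\phi_1^2+\phi_2^2)+\sum_{i=0}^n\frac{\partial V}{\partial y_i}R_i\le-cV+CV^{2-2n\alpha}.$$
As $2n\alpha<1$, we obtain $\dot V\le-\frac c2V$ on a sufficiently small sublevel set. In particular, no solution can leave $S$. Part (i) follows from $V\le C|g|$ and $|g|+|v|\le CV^\alpha$.

The strict decrease also shows that $\operatorname{grad}_hV\ne0$ off $S$ on this sublevel set. Thus $W=Ve^{-1/V}$ satisfies (ii), by Theorem 4(d). ∎

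### 4.2 Lower bounds

We use Brockett's theorem for continuous vector fields, for which uniqueness of solutions is not required [2,15]. It states that if an equilibrium of a continuous vector field on $\mathbb R^d$ is asymptotically stable, then the image of each neighborhood of the equilibrium contains a neighborhood of zero. Part (ii) below adapts the familiar obstruction from an uncontrollable linearization (cf. [13]) to a torus of equilibria.

**Theorem 6 (Sharpness).** *Let Assumptions 2.1–2.2 hold.*

*(i) If $m=m_0$, there is no kinematic controller.*

*(ii) An exponential kinematic controller of class $C^1$ exists if and only if $\mathbb A$ is onto $\mathfrak g$.*

**Proof.** In the coordinate $x=\log g$, equation (1) reads
$$\dot x=\xi+\tfrac12[x,\xi]+\cdots, \tag{15}$$
where $\dot x-\xi$ belongs to $[\mathfrak g,\mathfrak g]$ and is $O(|x||\xi|)$.

(i) The map $\mathbb R^m\to\mathfrak g/[\mathfrak g,\mathfrak g]$ induced by $-\mathbb A$ is an isomorphism. So there is a linear map $\Lambda:\mathfrak g\to\mathbb R^m$ that vanishes on $[\mathfrak g,\mathfrak g]$ and satisfies $-\Lambda\mathbb A=I$. By (15), $r-\Lambda x$ is constant along every motion near $S$.

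Restricted to $r=\Lambda x$, a kinematic controller would be a continuous feedback of $x$ alone that asymptotically stabilizes $0$. However, $\operatorname{im}\mathbb A$ is a proper subspace, since $m_0<\dim\mathfrak g$. By (15), no nonzero velocity near $x=0$ is orthogonal to $\operatorname{im}\mathbb A$. This contradicts Brockett's theorem.

(ii) Sufficiency was shown in the proof of Theorem 5. For necessity, suppose that $\mathbb A$ is not onto and that a $C^1$ controller satisfies (5) with rate $c$. Fix a point $(e,r_*)\in S$.

The Jacobian at this equilibrium has no eigenvalue with positive real part. Otherwise, the unstable manifold theorem would give a nonconstant solution tending to $(e,r_*)$ as $t\to-\infty$. That solution lies off $S$, which contradicts (5) applied from arbitrarily early times.

An adapted norm therefore shows that solutions starting at distance $\eta$ from $(e,r_*)$ stay within distance $C\eta e^{ct/4}$, as long as this bound is small.

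Take a unit vector $x_*\perp\operatorname{im}\mathbb A$, start at $(x,r)=(\eta x_*,r_*)$, and put $T=c^{-1}\log(1/\eta)$. Then $|x|\le C\eta^{3/4}$ on $[0,T]$. Since $v$ is $C^1$ and vanishes on $S$, we have $|\xi|\le C|x|$. Hence (15) gives $|x_*\cdot\dot x|\le C|x|^2$. For small $\eta$,
$$|x(T)|\ge\eta-C\eta^{3/2}T\ge\eta/2 .$$
But (5) gives $|x(T)|\le C\eta^{1+\alpha}$, a contradiction. ∎

Since $m\ge m_0$ always holds, Theorems 5 and 6 solve Problems P1 and P2.

### 4.3 Sliding mode control

Let $W$ and $v=-\operatorname{grad}_hW$ be as in Theorem 5(ii). Following the reaching law of [4], define the sliding variable and the control force by
$$\varsigma=\dot r-v(g,r),\qquad f_u=\dot v-k_s\varsigma-\operatorname{grad}_hW,\qquad k_s>0. \tag{16}$$
Here $\dot v$ is evaluated using (1), so $f_u$ is a smooth function of $(g,r_j,\dot r)$.

**Corollary 7 (Smooth torque feedback).** *Under the hypotheses of Theorem 5, the feedback (16) makes $\{g=e,\ \dot r=0\}$ locally asymptotically stable for (1)–(2).*

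**Proof.** The function $W+\frac12|\varsigma|^2$ vanishes exactly on this compact set and is positive nearby. Its derivative is
$$\operatorname{grad}_hW\cdot(v+\varsigma)+\varsigma\cdot(-k_s\varsigma-\operatorname{grad}_hW)=-|\operatorname{grad}_hW|^2-k_s|\varsigma|^2,$$
which is negative off the set. ∎

## 5 Application examples

### 5.1 Spacecraft actuated by two reaction wheels

Consider the spacecraft of [4] with only two wheels, on nonparallel axes, and with zero total momentum. Its connection has rank two. Every plane in $\mathfrak{so}(3)$ generates that algebra, and $m_0=0$.

By Corollary 7, the attitude can be locally asymptotically stabilized by a smooth static torque feedback of the attitude, the wheel speeds and one wheel angle. With wheel speeds as inputs, Theorem 5(i) gives a continuous exponential controller. By Theorem 6(ii), a $C^1$ exponential controller requires the third wheel.

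More generally, controllability is the only requirement in Theorem 5 whenever $\mathfrak g=[\mathfrak g,\mathfrak g]$, as for $SE(3)$ and all semisimple groups. In contrast, the Heisenberg group has $m_0=2$. It can be controlled with two wheels, but no kinematic controller then exists.

### 5.2 Unicycle mobile robot

Here $G=SE(2)$, $m=2$ and $m_0=1$. Let $(p_1,p_2,\theta)$ be the pose and $2d$ the distance between the wheels. Take the wheel circumference as the unit of length. Then
$$\dot p_1=\nu\cos\theta,\qquad \dot p_2=\nu\sin\theta,\qquad \dot\theta=\omega,\qquad \dot r_{1,2}=\nu\pm d\,\omega .$$

**Corollary 8 (Almost global parking).** *On the domain $\theta\in(-\pi,\pi)$ there is a smooth static torque feedback of $(g,r_1,\dot r)$ that makes $\{g=e,\ \dot r=0\}$ asymptotically stable. Every solution starting in this domain, with arbitrary position, wheel angles and wheel speeds, remains in it and converges to that set.*

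**Proof.** Put
$$z=\tan\tfrac\theta2,\qquad y_0=r_1-d\,\theta-p_1\cos\theta-p_2\sin\theta\in\mathbb T,$$
$$y_1=(1+\cos\theta)(p_1\sin\theta-p_2\cos\theta),\qquad y_2=(1+\cos\theta)\,\partial_\theta y_1 .$$
This is a diffeomorphism from $\mathbb R^2\times(-\pi,\pi)\times\mathbb T$ onto $\mathbb R\times\mathbb T\times\mathbb R^2$. It takes $\{g=e\}$ to $\Gamma$. Differentiation gives exactly (3), with $n=2$ and the invertible change of inputs
$$u_1=\frac{\omega}{1+\cos\theta},\qquad u_2=(1+\cos\theta)^2\nu+(\partial_\theta y_2)\,\omega .$$

The function $W$ of Theorem 4 is therefore smooth and proper on the whole domain, and $\operatorname{grad}_hW$ vanishes only on $S$. Use the feedback (16). The sublevel sets of $W+\frac12|\varsigma|^2$ are compact, and the computation in Corollary 7 holds on all of them. ∎

## 6 Conclusions

For controllable wheel-driven systems on connected non-abelian groups at zero momentum, we have found how far the rank assumption of [4] can be relaxed in pose regulation. A connection onto $\mathfrak g$ is needed exactly when the kinematic controller must be both $C^1$ and exponential. Smooth asymptotic regulation and continuous exponential regulation are each possible, locally, exactly when $m>\dim\mathfrak g/[\mathfrak g,\mathfrak g]$.

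The controllers respond to ever smaller increments of a wheel angle near the target, and we have not optimized the exponent $\alpha$. Shape-dependent connections, nonzero momentum and moving references are not covered.

## References

[1] A. M. Bloch, P. S. Krishnaprasad, J. E. Marsden, R. M. Murray. Nonholonomic mechanical systems with symmetry. *Arch. Rational Mech. Anal.* 136 (1996), 21–99.

[2] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983, 181–191.

[3] J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5 (1992), 295–312.

[4] E. Espindola, Y. Tang. Geometric control of mechanical systems with symmetries based on sliding modes. arXiv:2509.01985, 2025.

[5] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[6] V. Grushkovskaya, A. Zuyev. Partial stabilization of nonholonomic systems with application to multi-agent coordination. arXiv:2003.11047, 2020.

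[7] W. Jongeneel, M. Scolamiero, K. H. Johansson. On necessary conditions for feedback stabilizability when the control space is a fiber bundle. arXiv:2611.12143, 2026.

[8] V. I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Mat. Sb.* 109 (1979), 582–606.

[9] H. Krishnan, N. H. McClamroch, M. Reyhanoglu. Attitude stabilization of a rigid spacecraft using two momentum wheel actuators. *J. Guidance Control Dynam.* 18 (1995), 256–263.

[10] M. D. Kvalheim. Obstructions to asymptotic stabilization. *SIAM J. Control Optim.* 61 (2023), 536–542.

[11] M. D. Kvalheim, D. E. Koditschek. Necessary conditions for feedback stabilization and safety. *J. Geom. Mech.* 14 (2022); arXiv:2106.00215.

[12] A.-R. Mansouri. Local asymptotic feedback stabilization to a submanifold: topological conditions. *Systems Control Lett.* 56 (2007), 525–528.

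[13] R. T. M'Closkey, R. M. Murray. Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. *IEEE Trans. Automat. Control* 42 (1997), 614–628.

[14] R. M. Murray, S. S. Sastry. Nonholonomic motion planning: steering using sinusoids. *IEEE Trans. Automat. Control* 38 (1993), 700–716.

[15] R. Orsi, L. Praly, I. Mareels. Necessary conditions for stability and attractivity of continuous systems. *Internat. J. Control* 76 (2003), 1070–1077.

[16] C. Samson. Control of chained systems: application to path following and time-varying point-stabilization of mobile robots. *IEEE Trans. Automat. Control* 40 (1995), 64–77.

[17] L. M. Silverman. Transformation of time-variable systems to canonical (phase-variable) form. *IEEE Trans. Automat. Control* 11 (1966), 300–303.

[18] E. D. Sontag. Universal nonsingular controls. *Systems Control Lett.* 19 (1992), 221–224.

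[19] B. Yi, R. Ortega, W. Zhang. Smooth, time-invariant regulation of nonholonomic systems via energy pumping-and-damping. arXiv:1812.11538.

## Appendix

### A Normal form

**Proof of Lemma 2.** A proper generating subspace of $\mathfrak g$ has dimension at least two. Hence $n\ge2$.

*Choice of the wheel.* For each $j$, consider
$$\mathfrak d_j=\{(-\mathbb Au,u_j):u\in\mathbb R^m\}\subset\hat{\mathfrak g}=\mathfrak g\oplus\mathbb R .$$
The subalgebra generated by $\mathfrak d_j$ projects onto $\mathfrak g$. It is therefore either $\hat{\mathfrak g}$ or the graph of a homomorphism $\Lambda_j:\mathfrak g\to\mathbb R$ with $\Lambda_j(-\mathbb Au)=u_j$.

If the second case held for all $j$, the $\Lambda_j$ would be $m$ independent functionals vanishing on $[\mathfrak g,\mathfrak g]$. This contradicts $m>m_0$. Fix $j$ such that $\mathfrak d_j$ generates $\hat{\mathfrak g}$, and regard $(g,r_j)$ as a point of $\hat G=G\times\mathbb R$.

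*A curve with controllable linearization.* Such curves are classical [18], and we give a direct argument. The span of the spaces $\operatorname{Ad}_{\hat g}\mathfrak d_j$, $\hat g\in\hat G$, is an ideal containing $\mathfrak d_j$. Hence it equals $\hat{\mathfrak g}$, and finitely many points $\hat g$ suffice to span it.

By Chow's theorem, a trajectory with piecewise constant input visits all these points. Approximate its input in $L^1$ by a polynomial $u^*$. Spanning is an open condition, so the new trajectory $\hat g^*=(g^*,r_j^*)$ satisfies
$$\operatorname{span}_\tau\operatorname{Ad}_{\hat g^*(\tau)}\mathfrak d_j=\hat{\mathfrak g}. \tag{17}$$
By analyticity, (17) holds with $\tau$ restricted to any subinterval.

The right-translated variation $\zeta$ of this trajectory obeys $\dot\zeta=\operatorname{Ad}_{\hat g^*}\delta\hat\xi$, with $\delta\hat\xi\in\mathfrak d_j$. Thus its linearization is controllable on every subinterval. Moreover, $g^*$ is not constant, since otherwise (17) would make $\mathbb A$ onto.

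*Coordinates along the curve.* Near a point where $\dot g^*\ne0$, choose analytic coordinates $(z,x)\in\mathbb R\times\mathbb R^n$ in which $g^*(\tau)=(\tau,0)$. Put $x_0=r_j-r_j^*(z)$ and $\hat x=(x_0,x)$.

Choose an analytic, pose-dependent basis of wheel velocities as follows. The first vector is $u^*(z)$, rescaled to give $\dot z=1$. The others give $\dot z=0$. With the corresponding inputs $(u_1,u')$,
$$\dot z=u_1,\qquad \dot{\hat x}=\big(A(z)\hat x+O(|x|^2)\big)u_1+\big(B(z)+O(|x|)\big)u'. \tag{18}$$
The pair $(A,B)$ is analytic and controllable on every subinterval.

The right side of (18) does not depend on $x_0$. So the transition matrix $\Phi(z)$ of $A$ fixes $(1,0,\dots,0)$. Replacing $\hat x$ by $\Phi^{-1}\hat x$ changes $x$ by an invertible linear map and adds a function of the pose to $x_0$. We may therefore assume $A=0$. The columns of $B(z)$ then span $\mathbb R^{n+1}$ as $z$ ranges over any subinterval.

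*Reduction to two inputs.* Choose successively distinct points $z_0,\dots,z_n$ and vectors $\pi_0,\dots,\pi_n$ such that the vectors $B(z_i)\pi_i$ are independent. Let $\pi(z)$ be a polynomial with $\pi(z_i)=\pi_i$. Set $u'=\pi(z)u$ and $\hat b=(b_0,b)=B\pi$.

The components of $\hat b$ are linearly independent analytic functions, and so are those of $b$. Neither Wronskian vanishes identically. Choose a point of the curve at which both are nonzero. Move it to $e$ by a left translation, and shift $z$ to vanish there.

Now apply the change of variables and inputs of Lemma 1. Locally, $|x|\le C|y|$ and $|u|\le C(|u_2|+|y||u_1|)$. The remainders in (18) therefore have the bound stated after (4). ∎

### B Steering loops

**Proof of Lemma 3.**

*The curve.* Choose a real skew-symmetric $n\times n$ matrix $J$ with distinct eigenvalues in $\mathrm i\mathbb Z$, and a cyclic unit vector $b$ for it. The matrix $U=I+J$ is invertible, so both $(b,Ub,\dots,U^{n-1}b)$ and $(Ub,\dots,U^nb)$ are bases.

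Since $n\ge2$, the connected group $SO(n)$ acts transitively on the unit sphere. Choose a smooth path $R:\mathbb R\to SO(n)$ with compactly supported derivative such that, for each signed coordinate vector $\pm e_i$, we have $Rb=\pm e_i$ on some open interval. For small $\eta>0$, put
$$\beta(\Theta)=R(\eta\Theta)\,e^{U\Theta}b .$$
The matrix $e^{U\Theta}$ is a scalar multiple of a rotation. Hence, uniformly in $\Theta$,
$$\beta^{(i)}(\Theta)=R(\eta\Theta)e^{U\Theta}\big(U^ib+O(\eta)\big),\qquad 0\le i\le n .$$
This proves (i) for small $\eta$.

For small $\eta$, each of the $2n$ intervals also contains a point $\eta\Theta$ with $\Theta\in2\pi\mathbb Z$, where $e^{J\Theta}=I$. So on some compact interval $\mathcal I$, the curve $\beta$ attains a positive multiple of every $\pm e_i$. Thus
$$\min_{\Theta\in\mathcal I}p\cdot\beta(\Theta)\le-c\qquad\text{for all }p\in\mathbb S^{n-1}.$$

*The distribution of headings.* Consider the probability density on $\mathcal I$ proportional to $\exp(-M\,p\cdot\beta(\Theta))$. As $M\to\infty$, the mean of $p\cdot\beta$ under this density tends to its minimum. The convergence is uniform in $p$, because these functions are uniformly Lipschitz on $\mathcal I$.

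Fix $M$ so that this mean is at most $-c/2$ for all $p$. Let $\Psi_p:[0,1]\to\mathcal I$ be the inverse distribution function. It is jointly continuous in $p$ and its argument.

*Doubling the frequency.* For $\mu\in[0,1]$, let $\psi_\mu$ be the piecewise linear path
$$0\to1\to0\to\mu\to0,$$
traversed with speed $4$ below the level $\mu$ and with speed $2$ above it. Levels below $\mu$ are crossed four times, and levels above it twice. The path therefore has duration one, and its values are uniformly distributed on $[0,1]$.

The loops $\psi_\mu:\mathbb T\to[0,1]$ depend continuously on $\mu$, and $\psi_1(\vartheta)=\psi_0(2\vartheta)$. The continuous function
$$\gamma^0(p,\vartheta,\mu)=\Psi_p(\psi_\mu(\vartheta))$$
thus satisfies (iii) for $\mu\in[0,1]$. This property persists, with a smaller constant, under uniformly small perturbations.

Choose a smooth approximation $\gamma_*(p,\vartheta)$ of $\gamma^0(p,\vartheta,0)$. Use $\gamma_*(p,\vartheta)$ near $\mu=0$, use $\gamma_*(p,2\vartheta)$ near $\mu=1$, and use a smooth approximation of $\gamma^0$ in between. A partition of unity in $\mu$ joins these into a smooth function $\gamma$ uniformly close to $\gamma^0$.

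Finally, extend $\gamma$ to all $\mu\in\mathbb R$ by the rules in (ii). The extension is smooth across the integers and satisfies (iii). ∎
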